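# One General Method of Optimal Oracle Complexity for Quasiconvex Problems in UMD Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous quasiconvex functional is minimized under quasiconvex constraints in a Banach space $E$. Each step yields one supporting functional, and a bound on the norm of the solution is given. Problems are classified by a symmetric convex set $W$, a translate of which consists of approximate solutions.

Suppose that $E$ has the UMD property, as do the spaces $L_p$, the Sobolev spaces and the Schatten classes with $1<p<\infty$. We construct a single method, independent of $W$, whose worst-case number of steps is, for every $W$, within a constant factor of that of the best deterministic method designed for this $W$. The constant depends only on $E$, and the number of steps is expressed through volumes.

No such method exists in $\ell_1$ or in a certain uniformly convex space. Its existence in $L_2(0,1;X)$ forces a one-sided UMD inequality in $X^*$. Only oracle calls are counted; the work between calls is not estimated.

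---

Extremum conditions are stated in terms of supporting functionals in an arbitrary Banach space [1]. Polyak [2], developing an idea of Shor, gave a method formulated in the same terms, but only in Hilbert space, and he left its rate of convergence to experiment. The rates found since then belong to separate methods for separate geometries: centres of gravity in small dimension [3], mirror descent for a given norm [4], and recent methods for a given pair of norms [5, 6].

Here we ask whether one method can be optimal for all the seminorms in which a problem may happen to be regular. The answer depends on the behaviour of martingales in the space.

The method inscribes an extremal martingale in the set of problems that agree with the observations, and takes its starting point as the next iterate. Extremal martingales were used by Pisier [7] and Burkholder (see [8]) to construct convex functions. Merging two inscribed figures into a larger one is the idea behind the method of inscribed ellipsoids [9].

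Let $E$ be a real Banach space and $B_R=\{x:\|x\|\le R\}$. As in [2], we minimize $f$ on $Q=\{x\in Q_2:g(x)\le0\}$, where $f,g$ are continuous and quasiconvex on $E$ and $Q_2$ is closed and convex. At a point $x$ we receive an arbitrary *supporting functional* $c\in E^*\setminus\{0\}$. It satisfies $(c,y-x)\ge0$ on $\{y:g(y)<g(x)\}$ if $g(x)>0$, and on $\{y:f(y)<f(x)\}$ otherwise. Put $S_\alpha=\{x:g(x)\le0,\ f(x)\le\alpha\}$. In both cases

$$x\notin S_\alpha\quad\Longrightarrow\quad (c,y-x)\ge0\ \text{ for all } y\in S_\alpha. \tag{1}$$

A *shape* is a convex symmetric neighbourhood $W$ of zero, possibly unbounded. Let $h_W(c)=\sup_{x\in W}(c,x)$ and $W^\circ=\{c:h_W(c)\le1\}$. We consider the problems for which

$$z+W\subset S_\alpha\quad\text{for some } z\in Q_2\cap B_R. \tag{2}$$

Under the assumptions of [2], this holds for every $\alpha>\inf_Qf$ with a small ball $W$ and a large $R$. A much larger shape is often available.

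For $a_1,\dots,a_k\in E^*$, let $V(a_1,\dots,a_k)$ be the $k$-dimensional volume of the image of $B_1$ under the map $x\mapsto((a_i,x))_{i\le k}$. Define

$$\nu(W,R)=\sup_{k\ge1}\ \sup_{a_i\in W^\circ}\ \ln^+\!\big[(R/20)^k\,V(a_1,\dots,a_k)\big]. \tag{3}$$

Below, $\xi_j$ denotes independent random signs. We use the following standard facts [8]. A UMD space (a space with unconditional martingale differences) is reflexive, and there are $\kappa\in[2,\infty)$ and $\beta,\gamma$ such that

$$\mathbb E\Big\|\sum\xi_jd_j\Big\|^\kappa\le\beta^\kappa\,\mathbb E\Big\|\sum d_j\Big\|^\kappa,\qquad \sum\|y_j\|^\kappa\le\gamma^\kappa\,\mathbb E\Big\|\sum\xi_jy_j\Big\|^\kappa. \tag{4}$$

Here $(d_j)$ is any finite martingale difference sequence independent of the signs, and $y_j\in E$ are arbitrary. In every Banach space, moments of $\|\sum\xi_jy_j\|$ of order at least one do not increase when terms are deleted. By the contraction principle and Markov's inequality,

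$$\operatorname{vol}\Big\{\lambda\in[-1,1]^k:\Big\|\sum\lambda_jy_j\Big\|\le2\,\mathbb E\Big\|\sum\xi_jy_j\Big\|\Big\}\ge2^{k-1}. \tag{5}$$

We now describe the method. A *tree* is a finite rooted binary tree with a point of $E$ at each vertex, each interior vertex being the midpoint of its two children. A leaf carries a pair $(z,W)$, consisting of its point and a shape. A single leaf is also a tree.

Consider a path from the root to a leaf $(z,W)$, with increments $d_1,d_2,\dots$. Its $j$-th step is *essential* if, for some $c\ne0$,

$$h_W(c)^2+\sum_{i>j}(c,d_i)^2\le200\,(c,d_j)^2. \tag{6}$$

The *weight* of a tree is the expected number of essential steps on a path chosen by tossing a fair coin.

The method runs in stages $N=1,2,4,\dots$. At the start of stage $N$, all pairs $(z,W)$ with $z\in Q_2\cap B_R$ and $\nu(W,R)\le N$ are *admissible*. The following is repeated until no admissible pair remains.

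1. Among the trees with admissible leaves, choose one whose weight is within $1/4$ of the supremum. Its root is the next point $x^n$.
2. Obtain a supporting functional $c^n$ at $x^n$, and retain only the pairs with

$$(c^n,z-x^n)\ge h_W(c^n). \tag{7}$$

The method uses $E$, $Q_2$ and $R$. It does not use $W$, $\alpha$ or the values of $f$.

**Theorem 1.** *Let $E$ be a UMD space and let $Q_2\cap B_R\ne\emptyset$. The method is well defined and its points lie in $Q_2\cap B_R$. Whenever (2) holds, one of its first $C(1+\nu(W,R))$ points satisfies $x^n\in Q$ and $f(x^n)\le\alpha$. The constant $C$ depends only on $\kappa,\beta,\gamma$.*

**Proof.** All vertices lie in the convex set $Q_2\cap B_R$. We show that the supremum of the weights in stage $N$ is at most $C_1N$, and that every step lowers it by at least $1/4$.

*The weights are bounded.* Fix a path ending in an admissible pair $(z,W)$. For a set $J$ of its steps put
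$$G(J)=\Big(\mathbb E\Big\|\sum_{j\in J}\xi_jd_j\Big\|^\kappa\Big)^{1/\kappa},$$
and let $\theta=10^{-5}$. We claim that $G(J)>\theta R$ for every set $J$ of $m=750N$ essential steps.

Number these steps $1,\dots,m$ in their order. Normalize the functionals from (6) to $a_1,\dots,a_m$ with $h_W(a_i)=1$. Let $M$ be the matrix with entries $(a_i,d_j)$ and columns $w_j$, and put $H_j=I+\sum_{l\ge j}w_lw_l^{\top}$. By the Cauchy–Schwarz inequality and (6),

$$\frac{\det H_j}{\det H_{j+1}}=1+w_j^{\top}H_{j+1}^{-1}w_j\ge1+\frac{(a_j,d_j)^2}{1+\sum_{l>j}(a_j,d_l)^2}\ge\frac{201}{200}.$$

Hence $\det(I+MM^{\top})\ge e^{m/201}$.

Suppose that $G(J)\le\theta R$. Take a minor $D$ of $M$ of order $k\ge1$, and apply (5) to the vectors $d_j$ of its columns. At least half of the cube $[-1,1]^k$ is mapped into $B_{2\theta R}$. Applying the functionals of its rows and using (3), we get
$$2^{k-1}|D|\le(40\theta)^ke^N.$$
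By the Cauchy–Binet formula, $\det(I+MM^{\top})$ is the sum of the squares of all minors, including the empty one. Therefore

$$e^{m/201}\le4e^{2N}\sum_k\binom mk^2(20\theta)^{2k}\le4e^{2N+40\theta m}.$$

This is false for $m=750N$ and $N\ge1$, which proves the claim.

Let $G$ denote $G(J)$ for the set of all steps of the path. For disjoint sets $J_l$, apply the second inequality in (4) to the corresponding random sums and average. This gives $\sum_lG(J_l)^\kappa\le\gamma^\kappa G^\kappa$. By the claim, the path has at most
$$750N\big(1+(\gamma G/\theta R)^\kappa\big)$$
essential steps.

A random path, continued by zero increments after its leaf, is a martingale in $B_R$. By the first inequality in (4), the mean of $G^\kappa$ is at most $(2\beta R)^\kappa$. Thus every weight is at most $C_1N$, where $C_1=750(1+(2\beta\gamma/\theta)^\kappa)$.

*Each step lowers the supremum.* Let $\Pi$ be the supremum before the step, and let $\mathcal T$ be the chosen tree, with root $x^n$. Take any tree $\mathcal T'$ whose leaves remain admissible after the step, and let $w$ be its root. Put $c=c^n$ and $\mu=(c,w-x^n)$. By (7), $\mu>0$.

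Along a random path in $\mathcal T'$, the values $Y=(c,\cdot-x^n)/\mu$ form a positive martingale starting at $1$. It can at most double in one step. Stop it at the first value above $4$, or at the leaf. The stopped value $Y_\tau$ has mean $1$ and is at most $8$. Hence
$$\mathbb P(Y_\tau>4)\le\tfrac14,\qquad \mathbb E\sum_{i\le\tau}(\Delta Y_i)^2=\mathbb EY_\tau^2-1\le7.$$
So, with probability at least $1/2$, the path reaches its leaf $(z,W)$ with $Y\le4$ and $\sum(\Delta Y_i)^2\le28$. On such a path, (7) gives

$$h_W(c)^2+\sum_i(c,d_i)^2\le44\mu^2. \tag{8}$$

Join $\mathcal T$ and $\mathcal T'$ under the new root $(x^n+w)/2$. All leaves of this tree were admissible before the step. Old essential steps remain essential, since (6) involves no earlier increments. The new step $d$ towards $w$ has $(c,d)=\mu/2$, so it is essential whenever (8) holds. Consequently,

$$\Pi\ge\tfrac12\big(\Pi-\tfrac14\big)+\tfrac12\big(\operatorname{weight}\mathcal T'+\tfrac12\big),$$

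that is, $\operatorname{weight}\mathcal T'\le\Pi-1/4$.

Weights are nonnegative, so stage $N$ ends after at most $4C_1N+1$ steps. Consider the first stage with $N\ge\nu(W,R)$. By (1), the pair from (2) remains admissible as long as the points miss $S_\alpha$. Hence some point of this stage lies in $S_\alpha$. Summing the lengths of the stages completes the proof. ∎

To show that this estimate is exact, take $Q=E$. A *method* will mean any deterministic rule for choosing points of $E$. Besides supporting functionals, it may use the germ of $f$ at each chosen point. Let $N^*(W,R)$ be the least number of points within which some method, designed for the given $W$ and $R$, reaches $S_\alpha$ in every problem satisfying (2).

**Theorem 2.** *In every Banach space, $N^*(W,R)\ge1+\nu(W,R)/\ln4$. Thus, in a UMD space, $N^*(W,R)\asymp1+\nu(W,R)$, and the method of Theorem 1 needs at most $2C\,N^*(W,R)$ points, simultaneously for all shapes $W$.*

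We use a form of the resisting oracle of [4].

**Lemma 1.** *For each $\sigma\in\{\pm1\}^m$, let a nonempty set $Z^\sigma$ and continuous affine functions $u_1^\sigma,\dots,u_m^\sigma$ be given. Suppose that $u_j^\sigma$ depends only on $\sigma_1,\dots,\sigma_{j-1}$, and that $\sigma_ju_j^\sigma\ge1$ on $Z^\sigma$. Then for every method there are $\sigma$ and a convex Lipschitz functional $f\ge0$ which vanishes on $Z^\sigma$ and is positive at the first $m$ points of the method.*

**Proof.** Start with $f_0=0$. At the $j$-th point $x^j$, choose $\sigma_j$ so that $\sigma_ju_j^\sigma(x^j)\le0$. Answer according to
$$f_j=\max\{f_{j-1},\ \eta_j(1-\sigma_ju_j^\sigma)\}.$$
Here $\eta_j>0$ is so small that the new term is strictly below $f_{j-1}$ at all earlier points. This is possible because $f_{j-1}$ is positive there. Then $f_j(x^j)>0$, and $f=f_m$ coincides with $f_j$ near $x^j$. So all answers are correct for $f$. ∎

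**Proof of Theorem 2.** Let $m\ge1$ and $(m-1)\ln4<\nu(W,R)$. Choose $a_1,\dots,a_k\in W^\circ$ for which the image $T\subset\mathbb R^k$ of $B_R$ has volume greater than $20^k4^{m-1}$.

Consider the uniform distribution on a bounded convex set of volume greater than $20^k$. Gaussian laws maximize entropy at given variance, so some coordinate $y_i$ has standard deviation greater than $20/\sqrt{2\pi e}>4.8$. Its density is log-concave, and such a density is bounded by the reciprocal of the standard deviation [10]. If $b$ is the median, each of the parts
$$\{y_i\ge b+6/5\},\qquad\{y_i\le b-6/5\}$$
therefore has at least a quarter of the volume. To this splitting we attach the function $u(x)=5((a_i,x)-b)$.

Starting from $T$, we can split in this way to depth $m$. For each final part, choose $z^\sigma\in B_R$ whose image lies in it. Lemma 1 applies with $Z^\sigma=z^\sigma+W$, and the resulting problem satisfies (2) with $\alpha=0$. Hence $N^*(W,R)\ge m+1$. ∎

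Call a method in $E$ *universal with constant $K$* if, for $Q=E$, $R=1$ and every shape $W$, it solves every problem (2) within $KN^*(W,1)$ points. Theorems 1 and 2 give such a method in every UMD space. The next theorem shows that uniform convexity is not enough, and that a martingale condition is unavoidable.

**Theorem 3.** *a) There is no universal method in $\ell_1$.*

*b) There is a uniformly convex space with no universal method.*

*c) If $L_2(0,1;X)$ has a universal method with constant $K$, then every finite dyadic martingale difference sequence in $X^*$ satisfies*

$$\Big(\mathbb E\Big\|\sum d_t\Big\|^2\Big)^{1/2}\le722K^2\Big(\mathbb E\Big\|\sum\xi_td_t\Big\|^2\Big)^{1/2}. \tag{9}$$

**Lemma 2.** *In any Banach space, let $a_1,\dots,a_m\in E^*$, $\rho=\mathbb E\|\sum\xi_ia_i\|$ and $W=\{x:|(a_i,x)|\le1,\ i\le m\}$. Then*

$$V(a_1,\dots,a_m)\le2(2\pi e\rho/m)^m,\qquad N^*(W,1)\le3+19\sqrt{m\rho}. \tag{10}$$

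**Proof.** Let $Ax=((a_i,x))_i$ and $T=A(B_1)$. By (5), the polar of $T$ has volume at least $\rho^{-m}/2$. The Blaschke–Santaló inequality [11] gives $\operatorname{vol}T\cdot\operatorname{vol}T^\circ\le(2\pi e/m)^m$ when $T$ has interior points. This proves the first estimate.

Let $U=[-\frac12,\frac12]^m$. Adding the edges of $U$ one at a time shows that $\operatorname{vol}(T+U)$ is the sum of the volumes of all coordinate projections of $T$. By the first estimate,

$$\operatorname{vol}(T+U)\le2\sum_k\frac{m^k}{k!}\,\frac{(2\pi e\rho)^k}{k!}\le2\exp\big(2\sqrt{2\pi e\,m\rho}\big).$$

Apply the method of centres of gravity to $T+U$. Write the centre of the current set as $y=Ax+u$ with $u\in U$, and use the point $x$. If $x\notin S_\alpha$, then $(c,z-x)\ge h_W(c)$. Hence $c=\sum\lambda_ia_i$ with $\sum|\lambda_i|=h_W(c)$, and the half-space $\{y':(\lambda,y'-y)\ge0\}$ contains $Az+U$, a set of volume $1$.

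By Grünbaum's inequality (see [10]), intersection with this half-space leaves at most the fraction $1-1/e$ of the volume. The second estimate follows. ∎

**Proof of Theorem 3.** Suppose that we have points $z^\sigma\in B_1$ and functionals $a_j^\sigma$, $j\le m$, depending only on $\sigma_1,\dots,\sigma_{j-1}$, such that for all $\sigma$
$$\sigma_j(a_j^\sigma,z^\sigma)\ge\delta>0,\qquad \mathbb E\Big\|\sum_j\xi_ja_j^\sigma\Big\|\le\rho.$$
Put $u_j^\sigma=2a_j^\sigma/\delta$ and $W^\sigma=\{x:|u_j^\sigma(x)|\le1,\ j\le m\}$. Apply Lemma 1 with $Z^\sigma=z^\sigma+W^\sigma$, and Lemma 2 to $W^\sigma$. If a universal method exists, then

$$1\le K\Big(\frac3m+19\sqrt{\frac{2\rho}{m\delta}}\Big). \tag{11}$$

a) Index $2^m$ coordinates of $\ell_1$ by $\tau\in\{\pm1\}^m$. Let $\chi_j^\sigma(\tau)=\tau_j$ if $\tau_i=\sigma_i$ for all $i<j$, and $\chi_j^\sigma(\tau)=0$ otherwise. These are the Haar functions. We have

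$$\max_\tau\Big|\sum_j\xi_j\chi_j^\sigma(\tau)\Big|\le\Lambda:=1+\max_t\Big|\sum_{j\le t}\xi_j\sigma_j\Big|,$$

and $\mathbb E\Lambda\le3\sqrt m$ by Doob's inequality. Take $a_j^\sigma=\chi_j^\sigma$, and let $z^\sigma$ be the unit vector with index $\sigma$. Then $\delta=1$ and $\rho=3\sqrt m$, so (11) fails for large $m$.

b) Consider $\mathbb C^{2^m-1}$, with coordinates indexed by the words $(\sigma_1,\dots,\sigma_{j-1})$, $1\le j\le m$. Let $y^\tau$ have coordinates $\chi_j^\sigma(\tau)$. These vectors span the space, because the Haar functions are linearly independent.

Let the unit ball of $F_0$ be their absolutely convex hull, and let $F_1$ be Euclidean. Put $E_m=[F_0,F_1]_{1/2}$, the complex interpolation space [12]. The map $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2)$ has norm at most $1$ on $\ell_\infty^2(F_0)$ and norm $2^{-1/2}$ on $\ell_2^2(F_1)$. By interpolation,

$$\Big\|\frac{x+y}2\Big\|^4+\Big\|\frac{x-y}2\Big\|^4\le\frac{\|x\|^4+\|y\|^4}2\qquad\text{in }E_m.$$

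This inequality passes to the $\ell_4$-sum $E$ of the spaces $E_m$. So $E$, regarded as a real space, is uniformly convex.

Let $a_j^\sigma$ be the real part of the coordinate with index $(\sigma_1,\dots,\sigma_{j-1})$. Interpolation also gives
$$\|y^\sigma\|\le m^{1/4},\qquad\Big\|\sum_j\xi_ja_j^\sigma\Big\|\le\Lambda^{1/2}m^{1/4}.$$
With $z^\sigma=m^{-1/4}y^\sigma$ we may take $\delta=m^{-1/4}$ and $\rho=2\sqrt m$. Again (11) fails.

c) Write $d_t(\eta)=\eta_tb_t(\eta_1,\dots,\eta_{t-1})$ for $\eta\in\Omega=\{\pm1\}^l$, and put $\rho=(\mathbb E\|\sum\xi_td_t\|^2)^{1/2}$. Take $z$ in the unit ball of $L_2(\Omega;X)$ such that the numbers $\mu_t=\mathbb E(d_t,z)$ are not all zero. Identify $L_2(0,1;X)$ with $L_2((0,1)\times\Omega;X)$.

For each $t$, divide $(0,1)$ into $k_t=\lfloor|\mu_t|/\delta\rfloor$ equal intervals $I_{ti}$. Order the $m=\sum k_t$ pairs $(t,i)$ lexicographically. Given signs $\sigma_{ti}$, put $\sigma_t(s)=\sigma_{ti}$ on $I_{ti}$, and $\sigma_t\equiv1$ if $k_t=0$. Define

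$$z^\sigma(s,\eta)=z(\sigma(s)\eta),\qquad a_{ti}^\sigma(s,\eta)=\operatorname{sign}(\mu_t)\,1_{I_{ti}}(s)\,\eta_t\,b_t(\sigma(s)\eta),$$

where sign vectors are multiplied coordinatewise. Then $\|z^\sigma\|\le1$, the functional $a_{ti}^\sigma$ depends only on earlier signs, and
$$\sigma_{ti}(a_{ti}^\sigma,z^\sigma)=|\mu_t|/k_t\ge\delta.$$
For fixed $s$, the sum $\sum\xi_{ti}a_{ti}^\sigma(s,\eta)$ is distributed as a subsum of $\sum\xi_td_t$. Hence $\mathbb E\|\sum\xi_{ti}a_{ti}^\sigma\|\le\rho$.

As $\delta\to0$, we have $m\to\infty$ and $m\delta\to\sum|\mu_t|$. So (11) gives $\sum|\mu_t|\le722K^2\rho$. Taking the supremum over $z$ proves (9). ∎

The first inequality in (4) and inequality (9) are the two randomized halves of the UMD property introduced by Garling [13]. We have used the first, together with finite cotype, in the space itself, and derived the second in $X^*$. We do not claim that the sufficient and the necessary condition coincide.

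We next translate Theorem 1 into rates. Let $|\cdot|_0$ be a continuous seminorm, and put
$$v_k=\sup\big\{V(a_1,\dots,a_k)^{1/k}:\ |(a_i,x)|\le|x|_0\text{ for all }x\big\}.$$
These quantities are a variant of the volume numbers of Banach space theory [11].

**Theorem 4.** *Let $E$ be a UMD space, $Q=Q_2\subset B_R$ and $s>0$. If $v_k=O(k^{-s})$, then for every quasiconvex $f$ with $|f(x)-f(y)|\le|x-y|_0$ the method gives*
$$\min_{i\le n}f(x^i)-\inf_Qf=O(Rn^{-s}).$$
*If $v_k\asymp k^{-s}$ and $Q=B_R$, no deterministic method has a better worst-case order, even on the convex functionals of this class.*

**Proof.** Condition (2) holds with $W=\{|x|_0\le\varepsilon\}$ and $\alpha=\inf_Qf+2\varepsilon$. Moreover,
$$\nu(W,R)=\sup_k\,k\ln^+\frac{Rv_k}{20\varepsilon}=O\big((R/\varepsilon)^{1/s}\big).$$
This gives the first assertion.

For the second we use Vershynin's theorem [14]: if a convex body $D\subset\mathbb R^k$ has $\operatorname{vol}(D/10)\ge1$, then some coordinate projection of $D$ contains at least $\operatorname{vol}(D/10)$ cells of the integer lattice.

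Let $R=1$. Choose functionals $a_1,\dots,a_k$, dominated by $|\cdot|_0$, for which the image $T$ of $B_1$ has volume at least $(v_k/2)^k$. Put $\varepsilon=v_k/(40e)$ and $D=T/(2\varepsilon)$. Then a coordinate projection of $T$, of some dimension $j$, contains at least $e^k$ nonoverlapping cubes of side $2\varepsilon$. Thus
$$e^k\le(v_j/2\varepsilon)^j\le\big(C'(k/j)^s\big)^j,$$
which forces $j\ge c'k$ with $c'>0$ independent of $k$. Being symmetric and convex, this projection contains $[-\varepsilon,\varepsilon]^j$.

Now use the construction of [4] on these $j$ coordinates. At the $l$-th point of a method, choose the unused index $i_l$ with the largest $|(a_i,x^l)|$, and let $\sigma_l$ be the corresponding sign. Put
$$f(x)=\max_{l\le j}\big[\sigma_l(a_{i_l},x)-l\varepsilon/(2j)\big].$$
Near $x^l$, this functional is determined by its first $l$ terms. Also $f(x^l)\ge-\varepsilon/2$, whereas $\inf_{B_1}f\le-\varepsilon$. The error after $j$ points is therefore at least $\varepsilon/2\asymp k^{-s}$. ∎

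The order $n^{-s}$ persists under a constraint, with the minimum taken over the feasible iterates. Suppose that $f,g$ are convex and Lipschitz in $|\cdot|_0$, that $Q_2\subset B_R$, and that $g(\tilde x)<0$ for some $\tilde x\in Q_2$. If $x^*$ is a solution, then (2) holds with $z=(1-t)x^*+t\tilde x$, with $W$ a seminorm ball of radius proportional to $t$, and with $\alpha=f(x^*)+O(t)$.

Some special cases show the relation to earlier work. In $d$-dimensional Euclidean space with $W=B_\varepsilon$, formula (3) gives
$$1+\nu\asymp1+d\ln\big(1+R^2/(d\varepsilon^2)\big).$$
This contains both the order $R^2/\varepsilon^2$ of Polyak's method and the logarithmic order of the method of centres of gravity [3, 4]. Euclidean methods joining the two regimes are given in [15, 16], and a method adapting to the dimension spanned by the subgradients is given in [17].

If $E^*$ has type $\tau$, the first estimate in (10) gives $v_k=O(k^{1/\tau-1})$ for the norm of $E$ itself. This is the order of mirror descent [4], whose connection with martingale type was established in [18]. For two different norms, [5, 6] determine the rates for the pairs $(\ell_p,\ell_q)$ up to logarithmic factors. The general bounds of [5] use the sequential fat-shattering dimension. Theorems 1 and 2 cover all seminorms on a UMD space with one method and lose no logarithm.

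The closest precedent for the role of UMD is the work of Foster, Rakhlin and Sridharan [19]. They relate it to online regret bounds given by Rademacher averages of the observed data, and Theorem 3(c) parallels their necessity result. Such regret bounds do not in general give an error below the order $n^{-1/2}$, whereas (3) covers all faster rates, including geometric ones. Counting steps by a determinant is familiar from bandit theory [20], and Theorem 3(b) follows the idea of Pisier's uniformly convex space without UMD (see [8]).

We conclude with problems of the four kinds treated in [2]. In each case it suffices to estimate $v_k$, and two remarks help.

First, a linear change of the system $a_1,\dots,a_k$ multiplies $V$ by the modulus of its determinant. Second, $V$ is a continuous seminorm in each $a_i$, as one sees by integrating the lengths of the fibres. So in a reflexive space, if $|x|_0=\sup_t|(\varphi(t),x)|$, we need only consider $a_i=\varphi(t_i)$.

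## 1. Mathematical programming and inequalities

Let $E=\ell_p$ with $1<p<\infty$, and let $|x|_0=\|x\|_q$ with $p\le q\le\infty$. Then

$$v_k\asymp k^{-s},\qquad s=\frac1p-\omega,\qquad\omega=\max\Big(0,\frac1q-\frac12\Big).$$

To prove this, let $r$ and $p'$ be conjugate to $q$ and $p$, and take independent $a_1,\dots,a_k$ with $\|a_i\|_r\le1$. By Lewis's theorem [21], their span has a basis $b_1,\dots,b_k$ that is orthonormal for the weight $S^{r-2}$, where $S=(\sum b_i^2)^{1/2}$ coordinatewise.

The numbers $S_j^r$ form the diagonal of an orthogonal projection of rank $k$. Hence $S_j\le1$ and $\sum S_j^r=k$. Since $r\le p'$, Khinchin's inequality gives
$$\mathbb E\Big\|\sum\xi_ib_i\Big\|_{p'}\le C_p\|S\|_{p'}\le C_pk^{1/p'}.$$
By (10), $V(b_1,\dots,b_k)^{1/k}=O(k^{-1/p})$.

For $a=\sum\lambda_ib_i$ we have $\|\lambda\|_2^2=\sum_jS_j^{r-2}a(j)^2$. It follows that $\|\lambda\|_2\le k^\omega\|a\|_r$: use Hölder's inequality if $r\ge2$, and the bound $|a(j)|\le\|\lambda\|_2S_j$ if $r<2$. Hadamard's inequality now gives the upper bound for $v_k$.

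For the lower bound, use $k$ coordinate functionals if $q\ge2$. If $q<2$, use the rows of an orthogonal matrix with entries $O(k^{-1/2})$, normalized in $\ell_r$.

Thus the optimal error for convex $\ell_q$-Lipschitz minimization over the unit ball of $\ell_p$ has exact order $n^{-s}$, and one method attains it for all $q\ge p$. A finite system of quasiconvex inequalities $g_i(x)\le0$, with Lipschitz constant $1$ in $\ell_q$, is solved in $O(1+(R/\delta)^{1/s})$ steps if $\max_ig_i(z)\le-\delta$ for some $z\in B_R$.

## 2. Best approximation

We minimize
$$f(x)=\max_{0\le t\le1}|a(t)-(\varphi(t),x)|$$
on a bounded closed convex subset of a UMD space. Assume that $a$ is continuous, that $E^*$ has type $\tau$, and that $\varphi:[0,1]\to E^*$ is Hölder continuous with exponent $h$.

Order the points $t_i$ and pass to the system $\varphi(t_1)$, $\varphi(t_i)-\varphi(t_{i-1})$. This does not change $V$, and the geometric mean of the norms becomes $O(k^{-h})$. Applying (10) to the normalized system gives $v_k=O(k^{1/\tau-1-h})$. The error is therefore $O(n^{1/\tau-1-h})$, although the method is not told $h$.

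## 3. Optimal control

Let $\dot x=Ax+Bu$ on $[0,T]$, with constant matrices and fixed $x(0)$. We minimize
$$\int_0^TF(x,t)\,dt+\Phi(x(T))$$
subject to $\psi(x(t))\le0$, $u(t)\in M$ and $\|u\|_{L_p}\le R$, where $1<p<\infty$. Assume that $M$ is closed and convex, and that $F,\Phi,\psi$ are continuous, convex in $x$ and uniformly Lipschitz in $x$. Assume also that some admissible control satisfies the state constraint strictly.

Integration by parts shows that the objective and the state constraint are Lipschitz in $|u|_0=\max_{t,l}|\int_0^tu_l|$. Passing to differences as in Section 2, we obtain indicators of disjoint intervals in the components of $u$. Their lengths $\lambda_i$ have bounded sum. Hence
$$V=\operatorname{vol}(B_{\ell_p^k})\prod_i\lambda_i^{1-1/p}\le(C'/k)^k.$$
For every such $p$, the method finds controls that satisfy all constraints exactly and have error $O(1/n)$.

## 4. Variational problems with partial derivatives

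Let $E=W_p^l([0,1]^d)$ with $1<p<\infty$ and $pl>d$. We minimize, over a ball of $E$, a quasiconvex functional that is Lipschitz in the uniform norm.

By the theorem of Birman and Solomyak [22], $B_1$ is covered by $2^k$ uniform balls of radius $O(k^{-l/d})$. The image of each lies in a cube, so $v_k=O(k^{-l/d})$. Taking $k$ disjoint bumps of height $\asymp k^{-l/d}$, and the evaluations at their centres, gives the reverse bound. The error is thus $O(n^{-l/d})$, and this order is optimal also for convex functionals.

These results concern the number of supporting functionals used. Choosing the tree is an auxiliary extremal problem for which we give no efficient procedure. Optimality is proved for symmetric shapes and for localization in a ball, so a special set $Q_2$ may allow a faster method. Whether a universal method exists in $L_\infty$ is not decided here.
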